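# Exact learning curves of multi-task SVMs: when does task interaction vanish?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Fang, Lu and Gao conjectured that, for a fixed number of tasks, the regularized multi-task SVM (M-SVM) converges at the same rate as the single-task SVM. They attributed its benefit to a pre-convergence-rate (PCR) factor whose advantage fades as the sample size $N$ grows. Deciding this requires exact learning curves. We derive them, in every dimension, for noisy tasks with Massart's margin condition and smooth Bayes boundaries. The scale is $N^{-1/(2s)}$ for a Matérn kernel of Sobolev order $s$ and $\log\log N/\log N$ for the Gaussian kernel. The almost sure limit of the PCR factor is a surface integral determined by a one-dimensional convex problem. For the Gaussian kernel, this limit does not depend on the other tasks. For Matérn kernels it does, and a single strongly coupled task can make it arbitrarily small or, if $s>1$, arbitrarily large. For noiseless tasks the rate conjecture fails even with the Gaussian kernel. There, M-SVM can be faster by an arbitrarily large power of $N$, and it can keep making errors on a task that the single-task SVM learns exactly.

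## I. Introduction

Multi-task learning (MTL) fits several related problems together, in the hope that each profits from the data of the others. Baxter [3] and Maurer et al. [4] justified this when the number $T$ of tasks is large. In many applications $T$ is small, and one would like to know what a second task does to the learning curve of the first.

Chen et al. [1] studied this question for the M-SVM of Evgeniou and Pontil [2] with fixed regularization parameters. They obtained a logarithmic upper bound on the excess misclassification error. They defined the PCR factor as this error divided by its exact rate. On the evidence of a least-squares example and experiments, they proposed two statements.

- **(C1)** M-SVM and the single-task SVM (S-SVM) have the same exact convergence rate.
- **(C2)** The difference between their PCR factors tends to zero.

The available theory does not supply the exact rate, even for one task. Steinwart and Scovel [5], Blanchard et al. [6] and Cannings et al. [7] proved upper bounds. Cabannes and Vigogna [8] gave conditions for exponential convergence. Smale and Zhou [9] showed that a fixed Gaussian kernel approximates nonsmooth functions slowly, but slow approximation need not produce wrong signs. Precise asymptotics are known for the linear SVM [10], and for linear models whose dimension grows with $N$ [11]–[13]. For universal kernels, Opper and Urbanczik [14] and Paccolat et al. [15] predicted learning curves by methods of statistical physics.

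The closest multi-task work concerns regression. Solnon [17] compared oracle risks of kernel ridge regression. Ashton and Sollich [16] used an approximation to Gaussian process learning curves to predict that the gain from other tasks disappears for very smooth kernels and persists for rough ones.

This paper computes the learning curve of M-SVM, including its constant, for each fixed collection of tasks in a broad class (Theorem 1). We know of no earlier rigorous result of this kind for the hinge-loss SVM with a universal kernel, even when $T=1$. We then decide the two conjectures.

- For the Gaussian kernel, both hold in this class whenever the constant is nonzero (Theorem 2).
- For Matérn kernels, (C2) fails in this class, and for $s>1$ so does (C1) (Theorem 3).
- For noiseless tasks, (C1) fails in both directions even for the Gaussian kernel (Theorem 4).

The proof of Theorem 1 follows the scheme of sharp-interface limits for phase transitions [19]; see [20] for a use of such limits in learning theory. Surface-integral expansions of the excess error are known for nearest neighbor rules [21]. The passage from polynomials to band-limited functions goes back to S. N. Bernstein. Three further difficulties arise here. Fixed parameters give very weak regularization, the kernel norms are nonlocal, and the misclassification error is a discontinuous quantity that the algorithm does not minimize.

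Section II describes the model. Section III gives the main results, and Section IV computes examples. Sections V and VI discuss the limitations and conclude. The longer proofs are in the appendix.

## II. Method

### A. Problem settings and notations

Let $X=[-1,1]^d$. The data are the first $N$ terms of an i.i.d. sequence. Each term selects a task $t\in\{1,\dots,T\}$ with probability $p(t)>0$, and then draws $(x,y)\in X\times\{\pm1\}$ from $P_t$. Let $m_t$ be the number of samples of task $t$, and let $f_t^*$ be its Bayes rule.

For $f=(f_1,\dots,f_T)$, put $\mathcal E(f)=\sum_tp(t)\,\mathbb E_{P_t}(1-yf_t(x))_+$, and let $\mathcal E_z(f)$ be the mean hinge loss on the sample. The excess misclassification error of $\operatorname{sgn}f_t$ on task $t$ is $\mathrm{Err}_t(f)$. The letters $c,C$ denote positive constants.

Write $P_t(dx,y=\pm1)=q_t^\pm(x)\,dx$ and
$$a_t=p(t)\,|q_t^+-q_t^-|,\qquad b_t=p(t)\min(q_t^+,q_t^-).$$
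A direct calculation gives $p(t)\,\mathrm{Err}_t(f)=\int_Xa_t\mathbf 1\{\operatorname{sgn}f_t\ne f_t^*\}$ and
$$\mathcal E(f)-\mathcal E(f^*)=\int_XL(x,f(x))\,dx,\qquad L(x,v)=\sum_t\big[a_t(x)(1-f_t^*(x)v_t)_++b_t(x)(|v_t|-1)_+\big].\tag{1}$$

Let $S$ denote surface measure (counting measure if $d=1$). We call the tasks **admissible** if the following hold.

- **(A1)** The functions $a_t,b_t$ lie between two positive constants.
- **(A2)** There is a nonempty finite union $\Gamma\subset\mathbb R^d$ of compact $C^\infty$ hypersurfaces without boundary such that $a_t,b_t$ are continuous on $X\setminus\Gamma$, and each $f_t^*$ extends to a locally constant $\pm1$-valued function on $\mathbb R^d\setminus\Gamma$.
- **(A3)** $S$-almost every $\gamma\in\Gamma$ is *regular*. This means that $\gamma\notin\partial X$, that $\Gamma$ is a single hypersurface near $\gamma$, and, if $\gamma\in X$, that $a_t,b_t$ extend continuously to $\Gamma$ from each side near $\gamma$.

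Let $\Gamma_0$ be the set of regular points in $X$. Condition (A1) says that the input density is bounded above and below, and that the class probability stays away from $0$, $1/2$ and $1$. It implies $L(x,v)\asymp|v-f^*(x)|$.

A standard example is *class-conditional label noise*. The input density is continuous and positive, the clean label is determined by a half-space or another smooth region, and the two classes are flipped with probabilities in $(0,1/2)$. The boundaries of different tasks may cross or coincide.

### B. M-SVM method

In the form given in [1], M-SVM minimizes over $f\in\mathcal H_K^T$ the objective
$$N\mathcal E_z(f)+\rho_1\sum_t\frac{m_t}N\|f_t\|_K^2+\rho_2\sum_t\frac{m_t}N\Big\|f_t-\sum_j\frac{m_j}Nf_j\Big\|_K^2,\tag{2}$$
where $\rho_1>0$ and $\rho_2\ge0$ are fixed. Denote the minimizer by $f^z$. The case $\rho_2=0$ is S-SVM. The penalty equals $\sum_{t,j}A^{(N)}_{tj}\langle f_t,f_j\rangle_K$, and almost surely
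$$A^{(N)}\to A:=(\rho_1+\rho_2)\operatorname{diag}(p)-\rho_2\,pp^\top,$$
which is positive definite.

We consider two families of kernels on $\mathbb R^d$, with any fixed width $\tau>0$. Each has a scale $h=h_N$.

- **Matérn kernels.** Here $\|f\|_K^2=(2\pi)^{-d}\int(\tau^{-2}+|\xi|^2)^s|\hat f(\xi)|^2d\xi$ with real $s\ge(d+1)/2$. The smallest $s$ gives a multiple of the Laplace kernel. We set $h=N^{-1/(2s)}$.
- **Gaussian kernel.** Here $K(x,x')=e^{-|x-x'|^2/(2\tau^2)}$. We set $h=\log\log N/\log N$.

We take $\mathrm{Err}_t(f^z)/h_N$ as the PCR factor. Normalizing by $m_t$, as in [1], rescales the limits for both methods by the same constant.

## III. Asymptotic Performance of M-SVM

### A. Error analysis of M-SVM

To leading order, the errors occur in a layer of width about $h$ around $\Gamma$. We first describe the problem solved across this layer.

Fix $\gamma\in\Gamma_0$ and a unit normal $\nu$. For $r\ne0$, let $\sigma_t(r),a_t(r),b_t(r)$ be the limits of $f_t^*,a_t,b_t$ at $\gamma$ from the side $\operatorname{sgn}(r)\nu$. Let $L_\gamma(r,v)$ be the function in (1) with these coefficients. A **profile** is a continuous map $F:\mathbb R\to\mathbb R^T$ with $F-\sigma\in L^1$. Define
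$$J_\gamma(F)=\int_{\mathbb R}L_\gamma(r,F(r))\,dr+Q_\gamma(F).\tag{3}$$
For a Matérn kernel,
$$Q_\gamma(F)=[A^{1/2}F]^2,\qquad [F]^2:=\frac1{2\pi}\int_{\omega\ne0}|\omega|^{2s}|\hat F(\omega)|^2d\omega.$$
For the Gaussian kernel,
$$Q_\gamma(F)=\begin{cases}0,&\operatorname{supp}\hat F\subset[-1/w(\gamma),1/w(\gamma)],\\ \infty,&\text{otherwise,}\end{cases}\qquad w(\gamma)=\sum_{i=1}^d|\nu_i|\sqrt{1-\gamma_i^2}.$$

Fix a task $t$. Put
$$M_t(F)=\int_{\mathbb R}a_t(r)\,\mathbf 1\{\sigma_t(r)F_t(r)<0\}\,dr,$$
and define $\bar M_t(F)$ in the same way with $\le$ in place of $<$. For $|\theta|\le1/2$, let $\mu_\theta(\gamma)$ be the infimum over profiles of $J_\gamma+\theta M_t$ if $\theta\ge0$, and of $J_\gamma+\theta\bar M_t$ if $\theta<0$.

**Lemma 1.** *The functional $J_\gamma$ has a unique minimizer $F^\gamma$, and every minimizing sequence converges to it locally uniformly. The functions $\mu_\theta$ are bounded and continuous on $\Gamma_0$, and $|\mu_\theta-\mu_0|\le|\theta|\mu_0$. Moreover,*
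$$\lim_{\theta\downarrow0}\frac{\mu_\theta(\gamma)-\mu_0(\gamma)}\theta=M_t(F^\gamma),\qquad\lim_{\theta\uparrow0}\frac{\mu_\theta(\gamma)-\mu_0(\gamma)}\theta=\bar M_t(F^\gamma).$$

We compare (2) with the normalized population objective
$$E_N(f)=h^{-1}\Big(\mathcal E(f)-\mathcal E(f^*)+N^{-1}\|A^{1/2}f\|_K^2\Big).$$
The next lemma shows that the sample error is negligible.

**Lemma 2.** *Almost surely, $E_N(f^z)\le(1+o(1))\inf E_N+o(1)$.*

The following two lemmas bound the regularization error from both sides. The lower bound also keeps track of the misclassification error.

**Lemma 3.** $\limsup_N\inf E_N\le\int_{\Gamma_0}\mu_0\,dS$.

**Lemma 4.** *If $E_N(f_N)$ is bounded and $|\theta|\le1/2$, then*
$$\liminf_N\Big(E_N(f_N)+\theta\,p(t)\,\frac{\mathrm{Err}_t(f_N)}{h}\Big)\ge\int_{\Gamma_0}\mu_\theta\,dS.$$

Define the finite constants
$$C_t=\frac1{p(t)}\int_{\Gamma_0}M_t(F^\gamma)\,dS(\gamma),\qquad\bar C_t=\frac1{p(t)}\int_{\Gamma_0}\bar M_t(F^\gamma)\,dS(\gamma).\tag{4}$$

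**Lemma 5.** *For the Gaussian kernel, $C_t=\bar C_t$. For a Matérn kernel, given the tasks and $\rho_1$, the same holds for $\rho_2=0$ and for all but countably many $\rho_2>0$.*

Together these lemmas give the learning curve.

**Theorem 1.** *For admissible tasks and either family of kernels, almost surely*
$$C_t\le\liminf_N\frac{\mathrm{Err}_t(f^z)}{h_N}\le\limsup_N\frac{\mathrm{Err}_t(f^z)}{h_N}\le\bar C_t.$$
*In particular, in all the cases of Lemma 5,*
$$\mathrm{Err}_t(f^z)=(C_t+o(1))\,h_N\quad\text{almost surely}.$$

*Proof.* Lemmas 2 and 3 give $\limsup E_N(f^z)\le\int\mu_0\,dS$. Lemma 4 then yields
$$\liminf_N\ \theta\,p(t)\,\mathrm{Err}_t(f^z)/h\ \ge\int_{\Gamma_0}(\mu_\theta-\mu_0)\,dS.$$
Divide by $\theta$ and let $\theta\to0$ from each side, using Lemma 1 and dominated convergence. ∎

**Corollary.** *Suppose that on a subset of $\Gamma_0$ of positive measure, $f_t^*$ changes sign and $a_t(0+)\ne a_t(0-)$. Then $C_t>0$ for S-SVM, so its exact rate is $h_N$. This covers class-conditional label noise with unequal flip probabilities.*

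*Proof.* For S-SVM, (3) splits into scalar problems. Consider the one for task $t$, with minimizer $F$. Since $Q_\gamma$ is translation invariant, differentiating $J_\gamma(F(\cdot-\epsilon))$ at $\epsilon=0$ gives $L_\gamma(0+,F(0))=L_\gamma(0-,F(0))$. If $F(0)=0$, this reads $a_t(0+)=a_t(0-)$. Hence $F(0)\ne0$, and $F$ has the wrong sign on an interval on one side of $0$. ∎

For comparison, a Bayes rule with a jump has Sobolev smoothness below $1/2$. The bound of [1] therefore gives at best $(\log N)^{-1/8+\epsilon}$ on these tasks.

### B. Important remarks

#### 1) Task interaction vanishes for the Gaussian kernel

**Theorem 2.** *For the Gaussian kernel and admissible tasks, $C_t$ depends only on $P_t$. It does not depend on the other tasks, on $p$, on $\rho_1,\rho_2$, or on $\tau$. Hence (C1) and (C2) hold whenever $C_t>0$, and in particular under the hypothesis of the Corollary.*

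*Proof.* The constraint $Q_\gamma$ acts on each coordinate separately and involves neither $A$ nor $\tau$. The factor $p(t)$ multiplies the whole problem for coordinate $t$, and cancels in (4). Where $f_t^*$ does not change sign, $F_t^\gamma\equiv\sigma_t$, so there is no contribution. ∎

#### 2) Task interaction persists for Matérn kernels

For these kernels the matrix $A$ survives in (3), and its effect has no bound.

**Theorem 3.** *Take a Matérn kernel and $T=2$. Fix $p$, $\rho_1$ and any admissible $P_1$. Let $P_2$ range over the tasks that form an admissible pair with $P_1$.*

*(a) If $s>1$, then $\sup_{P_2}C_1=\infty$ for every $\rho_2>0$.*

*(b) If $\rho_2$ is large enough, then $\inf_{P_2}\bar C_1=0$.*

The condition $s>1$ excludes only the Laplace kernel on the line. The S-SVM constant does not depend on $P_2$, so (C2) fails whichever fixed parameter S-SVM uses.

In (a), the classifier for task 1 errs along the Bayes boundary of task 2, where its own Bayes rule is constant. If $f_1^*$ is constant everywhere, S-SVM has error $o(N^{-1/(2s)})$, while M-SVM can have error of exact order $N^{-1/(2s)}$. Thus (C1) also fails.

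#### 3) M-SVM can change the exponent

Theorem 2 relies on label noise, which keeps the decision functions near $\pm1$. Without noise they can grow, and the conclusion changes.

Let $d=1$. For $k\ge1$, let $P^{(k)}$ have labels $y=\operatorname{sgn}x$ and input density proportional to $|x|^{k-1}$ on $[-1,0]$ and to $x^k$ on $[0,1]$.

**Theorem 4.** *Take the Gaussian kernel, $T=2$, $P_2=P^{(1)}$, any $\rho_1,\rho_2>0$ and any $k>8$. Let S-SVM use any fixed parameter. Almost surely, for all large $N$, the excess errors on task 1 are as follows.*

| Task 1 | S-SVM | M-SVM |
|---|---|---|
| $P^{(k)}$ | $\asymp N^{-(k+1)/(k+3)}$ | $\asymp N^{-(k+1)/4}$ |
| $P^{(k)}$ conditioned on $x\notin(-\frac12,0)$ | $0$ | $\asymp N^{-(k+1)/4}$ |

These tasks share a Bayes rule and satisfy the Sobolev hypothesis of [1]. In the first row S-SVM is slower than $1/N$, while the exponent of M-SVM can be arbitrarily large.

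It is known in transfer learning that a source with more mass near the boundary can permit faster rates [18]. Theorem 4 shows that the unmodified M-SVM obtains such gains at arbitrarily weak coupling, and that the same mechanism can do harm.

## IV. Case studies

For a Matérn kernel, let $|D|^{2s}$ be the Fourier multiplier $|\omega|^{2s}$. The loss term of (3) is convex and Lipschitz in $L^1$. By the subdifferential sum rule, a profile with $[F]<\infty$ is optimal exactly when $u=2A|D|^{2s}F$ is a bounded function with $-u(r)\in\partial L_\gamma(r,F(r))$ almost everywhere. Explicitly,
$$\sigma_tu_t=\begin{cases}a_t+b_t,&\sigma_tF_t<-1,\\ a_t,&|F_t|<1,\\ -b_t,&\sigma_tF_t>1,\end{cases}\tag{5}$$
and $\sigma_tu_t$ lies between the two adjacent values where $|F_t|=1$.

### A. A closed form

Consider S-SVM with $d=s=1$, and suppose that the Bayes rule has one sign change. Let $\alpha_+\ge\alpha_-$ be the one-sided limits of $|q_t^+-q_t^-|$ there. By symmetry we may assume that $\sigma(r)=\operatorname{sgn}r$ and that $\alpha_+$ belongs to $r>0$.

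Define $r_\pm$ by $\alpha_\pm r_\pm=\sqrt{8\rho_1\alpha_+\alpha_-/(\alpha_++\alpha_-)}$. The function
$$F(r)=1-\frac{\alpha_+}{4\rho_1}(r_+-r)_+^2\quad(r\ge0),\qquad F(r)=-1+\frac{\alpha_-}{4\rho_1}(r+r_-)_+^2\quad(r<0)$$
is $C^1$ and satisfies (5). Locating its zero gives, almost surely,
$$\sqrt N\,\mathrm{Err}_t(f^z)\to2\sqrt{\rho_1\alpha_-}\left(\sqrt{\frac{2\alpha_+}{\alpha_++\alpha_-}}-1\right).$$

### B. Identical tasks

Let $P_1=\dots=P_T$. The minimizer of (3) for $\rho_2=0$ has equal coordinates. The additional penalty for $\rho_2>0$ is nonnegative and vanishes at this profile, so the minimizer does not change.

Thus identical tasks bring no gain in the limiting PCR factor over S-SVM with the same $\rho_1$. The leading error is a bias, and more data of the same kind do not remove it.

### C. Tasks with different boundaries

Take a Matérn kernel, and suppose that at almost every $\gamma$ at most one Bayes rule changes sign. If this is $f_t^*$, let $F_t$ solve the scalar problem with penalty $A_{tt}[F_t]^2$, and let $F_j\equiv\sigma_j$ for $j\ne t$. Then $u_j=(A_{jt}/A_{tt})u_t$. By (A1), this satisfies (5) when $\rho_2/\rho_1$ is small enough.

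Multiplying a scalar penalty by $c$ dilates the minimizer by $c^{1/(2s)}$. Since $A_{tt}=p(t)(\rho_1+(1-p(t))\rho_2)$, for weak coupling we obtain
$$C_t^{\text{M-SVM}}=\Big(1+(1-p(t))\frac{\rho_2}{\rho_1}\Big)^{1/(2s)}C_t^{\text{S-SVM}}.$$
The ratio tends to $1$ as $s\to\infty$, in agreement with Theorem 2.

## V. Discussion

Theorem 1 does not cover class probabilities that cross $1/2$ continuously, such as those of the Gaussian mixtures simulated in [1]. When $\bar C_t=0$, it gives only $o(h_N)$. Exact rates in these cases seem to require a further term in the expansion, and we leave them open. We also do not know whether the limit exists at the exceptional values of $\rho_2$ in Lemma 5.

As in [1], the parameters and the kernel width are fixed. A shrinking Gaussian width gives polynomial upper bounds [5]. The corresponding PCR factors remain to be found.

## VI. Conclusions

For admissible tasks, the learning curve of M-SVM is determined by a one-dimensional convex problem at each point of the Bayes boundaries. With the Gaussian kernel this problem separates by task, and the interaction vanishes to leading order. With Matérn kernels it remains coupled, and another task can change the PCR factor without bound. For noiseless tasks, even the exponent can change. The effect of MTL with finitely many tasks is therefore not confined to small samples or to constants.

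## Appendix

### A. Auxiliary results

We use the Bramble–Hilbert lemma of real order [22], combined with the Sobolev embedding. On a cube $R$ of side $\delta$, every $f\in H^s(R)$ with $s>d/2$ admits a polynomial $\pi_R$ of degree less than $s$ such that
$$\|f-\pi_R\|_{L^\infty(R)}\le C\delta^{s-d/2}|f|_{H^s(R)}.\tag{6}$$
Here $|\cdot|_{H^s}$ is the Sobolev–Slobodeckij seminorm, whose square is superadditive over disjoint cubes. In one dimension the same results give, on unit intervals $W$,
$$\|F\|_{C^{1/2}(W)}\le C\big(\|F\|_{L^1(W)}+[F]\big).\tag{7}$$

Let $\Delta_y^k$ be the difference operator with step $y$ and integer order $k>s$. Define $c_d$ by $c_d\int|e^{i\xi\cdot y}-1|^{2k}|y|^{-d-2s}dy=|\xi|^{2s}$. By Plancherel's theorem,
$$(2\pi)^{-d}\int|\xi|^{2s}|\hat f|^2d\xi=c_d\iint|\Delta_y^kf(x)|^2\,|y|^{-d-2s}\,dy\,dx.\tag{8}$$

**Lemma A.1.** *Suppose that $\int_{-R_n}^{R_n}|F_n-\sigma|$ and $Q_\gamma(F_n)$ are bounded. Assume either that the $F_n$ are profiles and $R_n=\infty$, or that $R_n\to\infty$ with $F_n\in H^s$ (Matérn) or $\|F_n\|_\infty\le R_n^C$ (Gaussian). Then a subsequence converges locally uniformly to a profile $F$ with $Q_\gamma(F)\le\liminf Q_\gamma(F_n)$.*

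*Proof.* In the Matérn case, use (7), the Arzelà–Ascoli theorem, and Fatou's lemma in (8).

In the Gaussian case, $F_n=\psi*F_n$ for a Schwartz function $\psi$ with $\hat\psi=1$ near the band. By the rapid decay of $\psi$, both $F_n$ and $F_n'$ are uniformly bounded on $[-R_n/2,R_n/2]$. Hence $|F_n(r)|\le C(1+|r|)^C$ on $\mathbb R$. A subsequence converges locally uniformly and as tempered distributions, so the band constraint passes to the limit.

In both cases $F-\sigma\in L^1$ by Fatou's lemma. ∎

**Lemma A.2.** *Let $K$ be Gaussian and $\eta\in(0,1)$.*

*(i) If $\|f\|_K^2\le CN$, then $f$ is within $o(h)$, uniformly on $X$, of a polynomial of degree at most $(1+\eta)/h$.*

*(ii) Every polynomial $\pi$ of degree at most $(1-\eta)/h$ with $|\pi|\le C$ on $X$ is within $o(h)$, uniformly on $X$, of some $f$ with $\|f\|_K^2=o(Nh)$.*

*Proof.* If $n\sim\beta/h$, then $n!=N^{\beta+o(1)}$ and $C^n=N^{o(1)}$.

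(i) The reproducing property bounds each directional derivative of order $n$ by $\|f\|_K\tau^{-n}\sqrt{(2n-1)!!}$. The Taylor remainder is thus at most $\|f\|_KC^n/\sqrt{n!}\le N^{-\eta/2+o(1)}$.

(ii) By [23], the function $e^{-|x|^2/(2\tau^2)}\sum c_\alpha x^\alpha$ has squared norm $\sum\tau^{2|\alpha|}\alpha!\,c_\alpha^2$. Let $\pi'$ be the Taylor polynomial of $e^{|x|^2/(2\tau^2)}$ of degree $\lfloor\eta/(2h)\rfloor$, and put $f=e^{-|x|^2/(2\tau^2)}\pi\pi'$. Then $|f-\pi|\le N^{-\eta/4+o(1)}$ on $X$.

The product $\pi\pi'$ has degree $n\le(1-\eta/2)/h$ and is bounded on $X$. Its coefficients are therefore at most $C^{n+1}$, as its Chebyshev expansion shows. Hence $\|f\|_K^2\le N^{1-\eta/2+o(1)}$. ∎

### B. Proofs

**The proof of Lemma 1.** Since $w\le\sqrt d$, a fixed band-limited smoothing of $\sigma$ shows that $\mu_0$ is bounded. Lemma A.1 and Fatou's lemma give a minimizer. They also give convergence of minimizing sequences once uniqueness is known. For Matérn kernels, $Q_\gamma$ is strictly convex on profiles, so the minimizer is unique.

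For the Gaussian kernel we adapt the classical uniqueness argument for best $L^1$ approximation. The problem separates, so let $T=1$. If $\sigma$ is constant, the only minimizer is $\sigma$. Otherwise, suppose that $F^1\ne F^2$ are minimizers, and put $F=(F^1+F^2)/2$ and $H_0=F^1-F^2$.

For almost every $r$, the function $L_\gamma(r,\cdot)$ is affine between $F^1(r)$ and $F^2(r)$. It has kinks at $\pm1$. By continuity, neither kink ever lies strictly between these two values. Hence $H_0=0$ wherever $|F|=1$.

The minimizer $F$ is entire and nonconstant. Thus $u(r)=-\partial_vL_\gamma(r,F(r))$ is a bounded step function with nonzero values, whose jumps lie in the discrete set $\{0\}\cup\{|F|=1\}$. Optimality gives $\int uH=0$ for every integrable $H$ with spectrum in the band. In particular, $u$ is not constant.

By Bernstein's inequality, $H'$ is again integrable with spectrum in the band. If $H$ vanishes at all but one of the jump points of $u$, integrating $\int uH'=0$ by parts shows that it vanishes at the remaining one. So $H_0$ vanishes at every jump point.

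Let $r_0$ be a jump point, and let $n$ be the order of the zero of $H_0$ there. By the Paley–Wiener theorem, $H_0(r)/(r-r_0)^n$ is integrable with spectrum in the band. It vanishes at every jump point except $r_0$, a contradiction. This proves uniqueness.

Next, $0\le M_t\le\bar M_t\le J_\gamma$ gives $|\mu_\theta-\mu_0|\le|\theta|\mu_0$. At nearby points of $\Gamma_0$, the coefficients differ by factors close to $1$, and a change in $w$ is removed by a dilation. Hence $\mu_\theta$ is continuous.

Finally, let $F_\theta$ attain $\mu_\theta(\gamma)$ within $\theta^2$. As $\theta\to0$, these profiles form a minimizing family for $J_\gamma$, so $F_\theta\to F^\gamma$ locally uniformly. Both terms of (3) are lower semicontinuous and their sum converges, so each converges. Apply Fatou's lemma to the integrand of $M_t$, and to $L_\gamma$ minus the integrand of $\bar M_t$. This gives
$$\liminf M_t(F_\theta)\ge M_t(F^\gamma),\qquad\limsup\bar M_t(F_\theta)\le\bar M_t(F^\gamma).$$
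For $\theta>0$ we have $\theta M_t(F_\theta)-\theta^2\le\mu_\theta-\mu_0\le\theta M_t(F^\gamma)$. For $\theta<0$ the same holds with $\bar M_t$. The two limits follow. ∎

**The proof of Lemma 2.** We show that almost surely, uniformly over $f\in\mathcal H_K^T$,
$$\big|(\mathcal E_z-\mathcal E)(f)-(\mathcal E_z-\mathcal E)(f^*)\big|\le o(1)\big(\|f-f^*\|_{L^1(X)}+N^{-1}\|f\|_K^2+h\big).\tag{9}$$
Since $A^{(N)}\to A$, this says that the centered and normalized objective (2) differs from $E_N(f)$ by at most $o(1)(E_N(f)+1)$, which proves the lemma. It suffices to treat Matérn kernels, because the Gaussian space embeds continuously in $H^s$ and its scale $h$ is larger.

Divide $X$ into large cubes $R$ of side $\delta'$. Divide each into small cubes $B$ of side $\delta=\delta'/\lceil\log N\rceil$, where $\delta^d\asymp(\log N)^2/N$. Each event specifying a task, a label and a small cube has probability $\asymp\delta^d$. By Chernoff's bound and the Borel–Cantelli lemma, eventually all their empirical frequencies have relative error at most $(\log N)^{-1/4}$.

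On each small cube, replace $(1-yf_t)_+-(1-yf_t^*)_+$ by its conditional mean. Only $O(\delta^{1-d})$ small cubes meet $\Gamma$. So the left side of (9) is at most
$$C(\log N)^{-1/4}\|f-f^*\|_1+C\delta+C\delta^d\sum_B\operatorname{osc}_Bf,\tag{10}$$
where $\operatorname{osc}_B$ is the oscillation on $B$.

Take $\pi_R$ from (6). The Cauchy–Schwarz inequality gives
$$\sum_R(\delta')^d\|f-\pi_R\|_{L^\infty(R)}\le C(\delta')^s\|f\|_K.$$
Let $c_R$ be a value of $f^*$ in $R$. Equivalence of norms on polynomials gives
$$\delta^d\sum_{B\subset R}\operatorname{osc}_B\pi_R\le C\frac\delta{\delta'}\int_R|\pi_R-c_R|.$$
Also, $\sum_R\int_R|\pi_R-c_R|\le\|f-f^*\|_1+C\delta'+C(\delta')^s\|f\|_K$. The last term of (10) is therefore at most
$$C\|f-f^*\|_1/\log N+C\delta+C(\delta')^s\|f\|_K.$$

We have $\delta=o(h)$ because $2s>d$. Furthermore,
$$(\delta')^s\|f\|_K\le\big((\delta')^{2s}N/h\big)^{1/2}\big(N^{-1}\|f\|_K^2+h\big).$$
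Since $2s\ge d+1$,
$$(\delta')^{2s}N/h=N^{1-2s/d+1/(2s)+o(1)}\le N^{-1/d+1/(d+1)+o(1)}\to0.$$
This proves (9). ∎

**The proof of Lemma 3.** Fix $\epsilon>0$.

*Step 1: local profiles.* Choose a real radial Schwartz function $\phi$ with $\int\phi=1$ and spectrum in $\{|\xi|\le1/(10\sqrt d)\}$. Put $\phi_h=h^{-d}\phi(\cdot/h)$. At each regular point, let $U_\gamma(r)=\int\phi(y)\sigma(r-y\cdot\nu)\,dy$. Then $J_\gamma(U_\gamma)\le C$ on $\Gamma_0$.

For each $\gamma\in\Gamma_0$ there is a Schwartz function $G$ with compact spectrum such that
$$J_\gamma(U_\gamma+G)<\mu_0(\gamma)+\epsilon.$$
For Matérn kernels, this holds because such functions are dense in $L^1\cap H^s$. For the Gaussian kernel, dilate $F^\gamma$ slightly, subtract $U_\gamma$, and multiply by a sufficiently wide dilate of a band-limited Schwartz function with value $1$ at $0$. The spectrum of $G$ then lies strictly inside the band. By continuity, the same $G$ works near $\gamma$.

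*Step 2: gluing.* Take a compact subset of $\Gamma_0$ that omits measure less than $\epsilon$, and cover it by finitely many such neighborhoods in the interior of $X$. Let $G_j$ be the corresponding functions, and let $d_j$ be the smooth signed distances to $\Gamma$ on these neighborhoods.

Choose smooth $\chi_j\ge0$ ($j\ge1$) supported in the neighborhoods, with $\sum_j\chi_j\le1$ and equality on the compact subset. Choose a smooth compactly supported $\chi_0$ with $0\le\chi_0\le1$, equal to $1$ on $X$, such that $S(\Gamma\cap\operatorname{supp}\chi_0\setminus X)<\epsilon$. Define
$$g_h=\chi_0\,(\phi_h*f^*)+\sum_{j\ge1}\chi_j\,G_j(d_j/h).$$

At each regular $\gamma$, we have $g_h(\gamma+hy)\to V_\gamma(y\cdot\nu)$ for all $y$. Here $V_\gamma=\chi_0(\gamma)U_\gamma+\sum_{j\ge1}\chi_j(\gamma)G_j$, with each $G_j$ taken in its own orientation. By convexity,
$$\int_{\Gamma_0}J_\gamma(V_\gamma)\,dS\le\int_{\Gamma_0}\mu_0\,dS+C\epsilon,\tag{11}$$
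with $C$ independent of $\epsilon$.

Write $\varrho=\operatorname{dist}(x,\Gamma)/h$. Off $\Gamma$, the derivatives of order $i\ge0$ of $g_h-\chi_0f^*$ are $O(h^{-i}(1+\varrho)^{-n})$ for every $n$.

*Step 3: the loss.* Suppose that $0\le e_h\le C(1+\varrho)^{-2}$ on a large ball containing $\Gamma$, and that $e_h(\gamma+hr\nu)\to e(\gamma,r)$ for regular $\gamma$ and $r\ne0$. Then, integrating over that ball,
$$h^{-1}\int e_h\,dx\to\int_\Gamma\int_{\mathbb R}e(\gamma,r)\,dr\,dS.\tag{12}$$
To see this, assign each point to the nearest of the finitely many hypersurfaces, breaking ties by index. Then apply dominated convergence in the normal coordinates of each hypersurface. Points outside a fixed neighborhood of $\Gamma$ contribute $O(h)$.

Applying (12) to $\mathbf 1_XL(x,g_h(x))$ shows that the loss part of $E_N(g_h)$ tends to $\int_{\Gamma_0}\int L_\gamma(r,V_\gamma(r))\,dr\,dS$.

*Step 4: the Matérn penalty.* Put
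$$e_h(x)=c_d\int|A^{1/2}\Delta_{hy}^kg_h(x)|^2\,|y|^{-d-2s}dy.$$
The difference is always $O(\min(1,|y|^k))$. For $\varrho\ge1$ and $|y|\le\varrho/(2k)$, it is $O(\min(1,|y|^k)\varrho^{-s}+|hy|^k)$. Hence $e_h\le C(1+\varrho)^{-2s}$ on a large ball, and its integral outside the ball is $O(h^{2s})$.

By dominated convergence,
$$e_h(\gamma+hr\nu)\to c_d\int|A^{1/2}\Delta^k_{y\cdot\nu}V_\gamma(r)|^2\,|y|^{-d-2s}dy.$$
By Plancherel's theorem, the integral of this limit over $r$ is $[A^{1/2}V_\gamma]^2$.

We have $(Nh)^{-1}=h^{2s-1}\to0$ and $\|g_h\|_2=O(1)$. So replacing $(\tau^{-2}+|\xi|^2)^s$ by $|\xi|^{2s}$ does not affect the limit of the penalty. By (8) and (12), this limit is $\int_\Gamma[A^{1/2}V_\gamma]^2dS$. The part outside $X$ is at most $C\epsilon$, with $C$ independent of $\epsilon$. Together with (11), this proves the Matérn case.

*Step 5: the Gaussian penalty.* By Lemma A.2(ii), it suffices to approximate $g_h$ on $X$ within $o(h)$ by a polynomial of degree at most $(1-\eta)/h$, for some $\eta>0$.

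For $\phi_h*f^*$, use the Taylor polynomial of degree $n-1$, where $n=\lceil1/(2h)\rceil$. By Bernstein's inequality, the remainder is at most $C(10h)^{-n}/n!\le C(e/5)^n$.

Each remaining term is an integral of $\chi_je^{i\omega d_j/h}$ over $\omega$ in the spectrum of $G_j$. If the neighborhoods in Step 2 are small enough, there is $\eta\in(0,1/2)$ such that, for these $\omega$,
$$|\omega|\sum_i|\partial_id_j(x)|\sqrt{1-x_i^2}\le1-2\eta\quad\text{on }\operatorname{supp}\chi_j.$$

Substitute $x_i=\cos\varphi_i$, and consider the Fourier coefficient of index $\mathbf n\in\mathbb Z^d$ with $|\mathbf n|_1\ge(1-\eta)/h$. The gradient of the phase $\omega d_j/h-\mathbf n\cdot\varphi$ has $\ell^1$ norm at least $\eta|\mathbf n|_1$, and its higher derivatives are $O(|\mathbf n|_1)$. Repeated integration by parts shows that the coefficient decays faster than any power of $|\mathbf n|_1$, uniformly in $h$ and $\omega$.

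Discarding these coefficients costs $o(h)$. What remains is even in each $\varphi_i$, and so is a polynomial in $x$ of the required degree. Letting $\epsilon\to0$ completes the proof. ∎

**The proof of Lemma 4.** Pass to a subsequence that attains the lower limit, and fix $\epsilon>0$. Choose finitely many small disjoint compact patches $\Gamma_j\subset\Gamma_0$ that omit measure less than $\epsilon$. Orient each continuously and pick $\gamma^j\in\Gamma_j$. We restrict $f_N$ to curves $r\mapsto\Phi(\gamma,r)$ through the points $\gamma\in\Gamma_j$.

For a Matérn kernel, let $\Phi(\gamma,r)=\gamma+r\nu(\gamma^j)$. For the Gaussian kernel, let
$$\Phi(\gamma,r)_i=\cos\Big(\arccos\gamma_i-\frac{r\operatorname{sgn}\nu_i(\gamma^j)}{(1+\epsilon)\max_{\Gamma_j}w}\Big).$$
In both cases, $\partial_r\Phi(\gamma,0)\cdot\nu(\gamma)>1-2\epsilon$ if the patches are small. For small $\delta$, the map $\Phi$ therefore sends the sets $\Gamma_j\times[-\delta,\delta]$ injectively onto disjoint tubes in the interior of $X$. The tubes meet $\Gamma$ only at $r=0$, and the Jacobian is at least $1-2\epsilon$.

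*Matérn restrictions.* Take smooth cutoffs $0\le\chi_j\le1$ that equal $1$ on the tubes and have disjoint supports inside $X$. The sequence $v_N=h^{s-1/2}A^{1/2}f_N$ is bounded in $H^s$ and tends to $0$ in $L^1(X)$. Along a subsequence it converges weakly to some $v$ that vanishes on $X$.

Let $\mathcal B$ be the Fourier multiplier $(\tau^{-2}+|\xi|^2)^{s/2}$. The commutator $\mathcal B\chi_j-\chi_j\mathcal B$ is compact from $H^s$ to $L^2$. Indeed, after composition with $\mathcal B^{-1}$, its kernel in Fourier variables is $O((1+|\xi-\xi'|)^{-d-1}(1+|\xi'|)^{-1})$, so it is a norm limit of Hilbert–Schmidt operators. Consequently
$$\sum_j\|\chi_jv_N\|_K^2=\sum_j\|\chi_j\mathcal B(v_N-v)\|_2^2+o(1)\le\|v_N-v\|_K^2+o(1)\le\|v_N\|_K^2+o(1).$$

Put $F_{N,\gamma}(r)=(\chi_jf_N)(\Phi(\gamma,hr))$. Use $\tau^{-2}+|\xi|^2\ge|\xi\cdot\nu(\gamma^j)|^2$ and apply Fubini's theorem along the parallel lines. This gives
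$$(Nh)^{-1}\|A^{1/2}f_N\|_K^2\ge(1-2\epsilon)\sum_j\int_{\Gamma_j}Q_\gamma(F_{N,\gamma})\,dS-o(1).\tag{13}$$

*Gaussian restrictions.* By Lemma A.2(i), $f_N$ is within $o(h)$ of a polynomial $\pi_N$ of degree at most $(1+\epsilon)/h$. Its $L^1(X)$ norm is bounded, so Markov's inequality for polynomials gives $|\pi_N|\le Ch^{-2d}$ on $X$.

Put $F_{N,\gamma}(r)=\pi_N(\Phi(\gamma,hr))$ for all real $r$. This function is bounded by $Ch^{-2d}$ and has spectrum in $[-1/w(\gamma),1/w(\gamma)]$. Thus $Q_\gamma(F_{N,\gamma})=0$, and (13) holds again.

*Conclusion.* Let $L^\theta(x,v)=L(x,v)+\theta a_t(x)\mathbf 1\{f_t^*(x)v_t<0\}$, with $\le$ in place of $<$ if $\theta<0$. This function is lower semicontinuous in $v$ and is at least $L/2$. By (13), the expression in the lemma is at least
$$(1-2\epsilon)\sum_j\int_{\Gamma_j}\Big\{\int_{|r|\le\delta/h}L^\theta\big(\Phi(\gamma,hr),f_N(\Phi(\gamma,hr))\big)\,dr+Q_\gamma(F_{N,\gamma})\Big\}dS-o(1).$$

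On $|r|\le\delta/h$, the functions $f_N(\Phi(\gamma,hr))$ and $F_{N,\gamma}(r)$ differ uniformly by $o(h)$. So Lemma A.1 applies along any subsequence on which the braces are bounded. By that lemma and Fatou's lemma in $r$, the lower limit of the braces is at least $\mu_\theta(\gamma)$. Apply Fatou's lemma in $\gamma$ and let $\epsilon\to0$. ∎

**The proof of Lemma 5.** It suffices to show that $F_t^\gamma$ has a null zero set for almost every $\gamma$. For the Gaussian kernel this holds because $F_t^\gamma$ is entire and not identically zero.

For a Matérn kernel, suppose that $F_t=F_t^\gamma$ vanishes on a set of positive measure. Then there are a subset $Z$ of that set with positive measure, an open interval $W\supset Z$ avoiding $0$, and a set $I\ni t$ of tasks with these properties:

- For $j\in I$, we have $|F_j|\ne1$ throughout $W$.
- For $j\notin I$, the function $F_j$ is constant on $Z$.

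Let $(c_j)_{j\in I}$ be row $t$ of the inverse of the submatrix $A_{II}$. Put $H=\sum_{j\in I}c_j(AF)_j$. This is $F_t$ plus a combination of the $F_j$ with $j\notin I$, so $H$ is constant on $Z$. By (5), the bounded function $v=2|D|^{2s}H=\sum_{j\in I}c_ju_j$ equals a constant $v_0$ on $W$. We claim that $v_0=0$.

If $s$ is an integer, $H$ is a polynomial on $W$. It is therefore constant there, and $v_0=0$.

Otherwise let $k=\lceil s\rceil$ and $\beta=2k-2s\in(0,2)$. The singular integral formula for $|D|^\beta$ gives, with a constant $c'\ne0$,
$$H^{(2k)}(r)=c'\int_{\mathbb R\setminus W}\frac{v(y)-v_0}{|r-y|^{1+\beta}}\,dy,\qquad r\in W.$$
So $H$ is analytic on $W$, and hence constant there. Differentiate repeatedly at some $r_0\in W$. The finite measure $(v(y)-v_0)|y-r_0|^{-1-\beta}dy$ then annihilates all polynomials in $(y-r_0)^{-1}$, which is bounded on its support. By the Weierstrass theorem, $v=v_0$ almost everywhere. Testing $v=2|D|^{2s}H$ against $e^{-r^2/R^2}$ gives $v_0R=O(R^{1-2s})$, since $H$ is bounded. Thus $v_0=0$.

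For a fixed $\gamma$, the number of possibilities for $I$ and the values $(u_j)_{j\in I}$ is bounded in terms of $T$. For each possibility, $v_0$ is a rational function of $\rho_2$ of degree at most $T$. At $\rho_2=0$ it equals $u_t/A_{tt}\ne0$.

Each $\gamma$ therefore satisfies one of these equations $v_0=0$ for only a bounded number of values of $\rho_2$, and never for $\rho_2=0$. Since $S(\Gamma_0)<\infty$, only countably many values can do so on a set of positive measure. ∎

**The proof of Theorem 3.** Put
$$\kappa=-\frac{A_{12}}{A_{11}}=\frac{\rho_2p(2)}{\rho_1+\rho_2p(2)}\in(0,1),\qquad A'=A_{22}-\kappa^2A_{11}>0,\qquad G=F_1-\kappa F_2.$$
Then $Q_\gamma(F)=A_{11}[G]^2+A'[F_2]^2$. We study the minimizer $F$ at a point where $\sigma_2(r)=\operatorname{sgn}r$, $a_2=\Lambda$ and $b_2=\beta\Lambda$, with $\beta\in(0,1]$ and $\Lambda$ large.

Let $g=\sigma_1-\kappa\sigma_2$, let $\zeta$ be the absolute size of its jump, and let $\tilde g$ be its convolution with a fixed mollifier. Replacing $G$ by $\tilde g$ while keeping $F_2$ cannot decrease $J_\gamma$. Hence
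$$\|G-g\|_1+A_{11}[G]^2\le C\big(\|F_2-\sigma_2\|_1+\zeta+A_{11}\zeta^2\big),\tag{14}$$
where $C$ depends only on $s$ and the bounds on $a_1,b_1$.

Let $\Psi_\beta$ minimize the scalar functional
$$J^\beta(\Psi)=\int\big[(1-\operatorname{sgn}(r)\Psi)_++\beta(|\Psi|-1)_+\big]dr+A'[\Psi]^2,$$
and put $\ell=\Lambda^{-1/(2s)}$. Compare $F$ with the profile having $F_2=\Psi_\beta(\cdot/\ell)$ and $G=\tilde g$. This gives
$$J^\beta(F_2(\ell\,\cdot))\le J^\beta(\Psi_\beta)+O(1/(\Lambda\ell)).$$
By Lemma 1, as $\Lambda\to\infty$ with $\beta$ and $A$ fixed,
$$F_2(\ell\,\cdot)\to\Psi_\beta\ \text{locally uniformly},\qquad\|F_2-\sigma_2\|_1\to0.\tag{15}$$
Both limits are uniform over the local coefficients of task 1.

*(a)* We first show that $\inf\Psi_\beta\to-\infty$ as $\beta\to0$. By uniqueness, $\Psi_\beta$ is odd. So if the claim fails, the $\Psi_\beta$ are uniformly bounded along a sequence $\beta\to0$. Their seminorms are bounded too, and (7) gives $|\Psi_\beta|<1$ on a fixed interval around $0$.

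By (5), $u=2A'|D|^{2s}\Psi_\beta$ satisfies $\operatorname{sgn}(r)u=1$ on that interval and $\operatorname{sgn}(r)u\ge-\beta$ everywhere. Test against $\psi_R(r)=re^{-r^2/R^2}$ with $R\ge1$:
$$c-\beta R^2\le\int u\psi_R=2A'\int\Psi_\beta\,|D|^{2s}\psi_R\le CR^{2-2s}.$$
Letting $\beta\to0$ and then $R\to\infty$ gives a contradiction, because $s>1$.

Now work in a ball inside $X$ that avoids the set $\Gamma$ of task 1. By symmetry, assume $f_1^*=1$ there. By (7), (14) and (15), there is $C_0$ independent of $\beta$ such that $\|G\|_\infty\le C_0$ once $\Lambda$ is large. Choose $\beta$ with $\kappa\inf\Psi_\beta<-C_0-1$, and then fix a large $\Lambda$. By (15), $F_1=\kappa F_2+G$ is negative on an interval of fixed length. Thus $M_1(F)\ge c$, uniformly over the ball.

Set $a_2=\Lambda$ and $b_2=\beta\Lambda$ on a sufficiently small sub-ball. Extend them to positive continuous functions with $\int_X(a_2+2b_2)=p(2)$. Let $f_2^*$ alternate in sign across $n$ concentric spheres in the outer half of the sub-ball. This defines an admissible pair with $C_1\ge cn$, and $n$ is arbitrary.

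*(b)* Take $f_2^*=f_1^*$ and $a_2=b_2=\Lambda$ on a sufficiently thin neighborhood of $\Gamma$, extended as above. Points where the label does not change contribute nothing. At the others, $g=(1-\kappa)\operatorname{sgn}$.

Since $A_{11}(1-\kappa)=\rho_1p(1)$, relations (7), (14) and (15) give $\|G\|_\infty\le C\sqrt{1-\kappa}$ for large $\Lambda$, with $C$ independent of $\rho_2$. For large $\rho_2$ this is at most $\kappa/2$. Then $\sigma_1F_1\le0$ implies $\sigma_2F_2\le1/2$. Hence $\bar M_1(F)\le C\|F_2-\sigma_2\|_1$, which tends to $0$ uniformly as $\Lambda\to\infty$. ∎

**The proof of Theorem 4.** We first study a single task $P^{(j)}$. Let $g$ minimize the sum of its hinge losses plus $\lambda_N\|g\|_K^2$, where $\lambda_N$ has a positive constant limit. Put $B=N^{1/(j+3)}$. We claim that almost surely, for large $N$, the function $g$ has a single zero $x_0$ in $X$, and
$$c/B\le x_0\le C/B,\qquad\frac{g(x)}{x-x_0}\ge cB\quad(x\in X,\ x\ne x_0).\tag{16}$$

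For fixed $R,\epsilon>0$, Chernoff's bound and the Borel–Cantelli lemma show that $[0,R/B]$ eventually contains $\asymp R^{j+1}B^2$ samples. Likewise, $[-\epsilon/B,0]$ eventually contains $\asymp\epsilon^jB^3$ samples.

Let $c_0=e^{1/(2\tau^2)}$. The function $(Bx-c_0)e^{-x^2/(2\tau^2)}$ has squared norm $O(B^2)$. Its loss is bounded on $[0,2c_0/B]$ and is zero elsewhere. So the optimal objective is $O(B^2)$. It follows that $|g'|\le CB$, and that only $O(B^2)$ samples have $yg(x)<1/2$.

For large $R$, there is therefore a point of $[0,R/B]$ with $g\ge1/2$. For every fixed $\epsilon$, there is a point of $[-\epsilon/B,0]$ with $g\le-1/2$. For small $\epsilon$, the derivative bound then gives $g<0$ on $[0,\epsilon/B]$.

The optimality condition expresses $g$ as a nonnegative combination of the functions $y_iK(x_i,\cdot)$. Hence
$$e^{x^2/(2\tau^2)}g(x)=\sum_ic_i\operatorname{sgn}(x_i)\,e^{xx_i/\tau^2},\qquad c_i\ge0.$$
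The derivative of this function is positive and varies by a factor of at most $e^{2/\tau^2}$ on $X$. The function increases by at least $1$ over an interval of length $O(1/B)$. So its derivative is at least $cB$ throughout $X$, which proves (16).

With $j=k$, (16) gives the S-SVM error in the first row, namely $P^{(k)}([0,x_0])\asymp N^{-(k+1)/(k+3)}$.

In the second row, $c_0(4x+1)e^{-x^2/(2\tau^2)}$ has zero loss, so the S-SVM objective stays bounded. Its solution has a bounded Lipschitz constant, and only a bounded number of samples have $yg(x)<1/2$. Divide the support into finitely many sufficiently short intervals. Each eventually contains a sample with $yg(x)\ge1/2$, so the sign is correct on the whole support.

For M-SVM, write the penalty as $A^{(N)}_{11}\|f_1-\kappa_Nf_2\|_K^2+A'_N\|f_2\|_K^2$, where $\kappa_N$ and $A'_N$ have positive limits. Let $g$ be the single-task solution for task 2 with $\lambda_N=A'_N$. By (16) with $j=1$, we have $\kappa_N\operatorname{sgn}(x)g(x)\ge1$ for $|x|\ge CN^{-1/4}$.

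In either row, the probability that task 1 has a sample with $|x|<CN^{-1/4}$ is $O(N^{1-k/4})$. This is summable because $k>8$. So eventually the pair $(\kappa_Ng,g)$ has zero loss on task 1, makes the first penalty term zero, and minimizes the remaining terms. It is therefore the M-SVM solution. Its error on task 1 is $P_1([0,x_0])$ with $x_0\asymp N^{-1/4}$, which is of order $N^{-(k+1)/4}$. ∎
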